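# Dynamic Regret for Strongly Geodesically Convex Functions over Networks: The Cost of Curvature Is Additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents on a graph of diameter $\Delta$ who compete for $T$ rounds with a moving comparator of path length $P$. The losses are Lipschitz and strongly geodesically convex, with both constants scaled to one. The domain is geodesically convex and has diameter below the convexity radius. The sectional curvature is bounded, may have either sign, and is at least $-\kappa^2$. Let $B=2\Delta+1\le T$.

If each agent observes its whole local loss, we obtain regret $O(B\log(2T/B)+B^{2/3}T^{1/3}P^{2/3})$ for every agent and all $P$ simultaneously, with an absolute constant. For the worst agent this is optimal on every graph, up to the trivial bound $O(T)$, when the domain has diameter of order one and positive curvature is moderate. With one gradient per round and a known bound on $P$, curvature adds only $O(\kappa(1+P)\log(2+\kappa))$. On the hyperbolic plane this term is necessary up to logarithms of $\kappa$ and $n$, even for randomized algorithms that observe all derivatives. We also treat gradient feedback with unknown $P$, and two-point bandit feedback with known $P$, at the price of larger additive terms.

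## I. Introduction

Sensors that track a covariance matrix and robots that track a common pose both solve problems whose solution lies on a manifold and drifts over time. Decentralized online Riemannian optimization models such tasks. Each of $n$ agents receives a stream of private losses $f_{i,t}$, talks to its neighbors, and is judged on the average loss $f_t$. Static regret compares the agents with one fixed point, so it says little about tracking. *Dynamic regret* compares them with an arbitrary sequence of points and is bounded in terms of the length $P$ of that sequence.

In Euclidean space, strong convexity lowers the dynamic regret from $O(\sqrt{T(1+P)})$ [5] to $\tilde O(1+T^{1/3}P^{2/3})$ [2], [4]. To our knowledge, only the slower rate is known on manifolds for arbitrary comparators, even with a single agent [6], [7]. Cai, Sahinoglu and Shahrampour [1] proved logarithmic static regret over networks for strongly geodesically convex (strongly g-convex) losses. They left the dynamic case open and singled out the interaction between curvature and a moving comparator.

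> *Does the fast rate $T^{1/3}P^{2/3}$ survive on a curved space, and what does curvature cost when the comparator moves?*

We show that the rate survives with an absolute constant. Under gradient feedback, negative curvature imposes a separate charge per unit of comparator movement, and this charge cannot be avoided.

There are three obstacles. First, the Euclidean proofs use linear structure, through optimality conditions for the best path [2], Gaussian mixtures [3], or unbiased random comparators [4]. We use an argument that involves only distances and geodesic averages. Second, freezing the decisions while messages cross the network multiplies the curvature cost by the network delay. Local steps separate the two costs. Third, adapting to an unknown $P$ usually relies on sharing one gradient among many learners. On a manifold, the lower model built from that gradient need not be g-convex, so we keep all learners near a common guide.

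*Contributions:* Under the assumptions and scaling of Section II, put
$$\Psi_B(P):=B\log(2T/B)+B^{2/3}T^{1/3}P^{2/3}.$$

- **The fast rate on manifolds.** With one gradient per round and a known bound $P$, every agent has regret $O(\Psi_B(P)+\kappa(1+P)\log(2+\kappa))$ (Theorem III.3). If agents observe their whole losses, the regret is $O(\Psi_B(P))$ and $P$ need not be known (Theorem III.4).
- **Matching lower bounds.** On every graph, some agent must pay $\Omega(\min\{T,\Psi_B(P)\})$ if the domain has diameter $D\in[1/4,1/2]$ and $K_{\max}D^2\le1$ (Theorem V.1). On a hyperbolic disc with large $\kappa$, derivatives of all orders still leave regret $\Omega(\min\{T,\kappa(1+P)/\log(n\kappa)\})$ (Theorem V.2). Curvature therefore creates a regime in which the optimal regret is linear in $P$.
- **Less information.** The leading term keeps an absolute constant with one gradient and unknown $P$, with an additive term that depends on the geometry (Theorem III.5). It also does so with two function values, oblivious losses and known $P$, once $B$ is increased by $\lceil\dim\mathcal M/n\rceil$ (Theorem IV.1).

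**Table I.** Regret bounds, where $\gamma$ is the spectral gap and $\ast$ marks a curvature-dependent factor.

| Reference | Losses | Space | Setting | Feedback | Regret |
|---|---|---|---|---|---|
| [4] | strongly convex | Euclidean | one agent | gradient | $\tilde O(1+T^{1/3}P^{2/3})$ |
| [7] | g-convex | Hadamard | network | gradient | $O_\gamma(\sqrt{T(1+P)})^\ast$ |
| [1] | strongly g-convex | Riemannian | network, $P=0$ | gradient | $O(\gamma^{-1}\log T)^\ast$ |
| [8] | strongly g-convex | Hadamard | network, $P=0$ | whole loss | $O(\gamma^{-1/2}\log n\log T)$ |
| Thm. III.3 | strongly g-convex | Riemannian | network, known $P$ | gradient | $O(\Psi_B(P)+\kappa(1+P)\log(2+\kappa))$ |
| Thm. III.4 | strongly g-convex | Riemannian | network | whole loss | $O(\Psi_B(P))$ |

### A. Related Work

*(i) Euclidean dynamic regret.* The rate $T^{1/3}P^{2/3}$ for strongly convex losses is due to Baby and Wang [2]. Wang et al. [4] removed its dependence on the dimension. Both bounds carry logarithmic factors. Our step-size rule is a reversible version of the epoch method of Hazan and Kale [14]. Displacement tests for step sizes appear in [15], and adaptive restarts for forecasting appear in [16].

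*(ii) Online Riemannian optimization.* Static regret is studied in [11] and dynamic regret for g-convex losses in [6], [7]. Reference [12] tracks the per-round minimizers of smooth losses. Curvature constants can be removed by implicit updates [8], [13] or by assuming horospherical convexity [9]. Hu, Qiu and Xu [8] nearly match the Euclidean network dependence [10] of static regret on Hadamard manifolds by exchanging entire functions. Our messages contain only points, tangent vectors and scalars.

*(iii) Lower bounds.* Our network bound combines the repeated losses of [10] with the standard testing construction for drifting targets, as in [2]. Hamilton and Moitra [17] used hyperbolic volume growth to prove lower bounds for noisy oracles. Criscitiello and Boumal [18] used bump functions to treat exact oracles and deterministic algorithms. We use the same volume argument, with a rounding construction that handles randomization and simultaneous queries.

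## II. Preliminary

### A. Background on Riemannian Optimization

Let $\mathcal M$ be a smooth complete Riemannian manifold of dimension $m$, with distance $d$, exponential map $\operatorname{Exp}$, logarithm $\operatorname{Log}$ and injectivity radius $r_{\rm inj}$. The domain $\mathcal X$ is g-convex, meaning that it contains the minimizing geodesic between any two of its points. Its diameter is $D$. A differentiable $f$ is $\mu$-strongly g-convex on $\mathcal X$ if
$$f(u)\ge f(x)+\langle\operatorname{grad}f(x),\operatorname{Log}_xu\rangle+\tfrac\mu2d^2(x,u)\qquad(x,u\in\mathcal X).$$

We use two operations. The *step* $S(x,v)$ is a point of $\mathcal X$ nearest to $\operatorname{Exp}_xv$ if $\|v\|\le D/2$, and is $x$ otherwise. A *mean* of weighted points is obtained by merging pairs, in any order, by the rule
$$(x,w),(x',w')\mapsto\Big(\operatorname{Exp}_x\big(\tfrac{w'}{w+w'}\operatorname{Log}_xx'\big),\,w+w'\Big),$$
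as in [23]. By induction, a mean satisfies Jensen's inequality for every g-convex function.

### B. Network Model and Regret

In round $t$, agent $i$ plays $x_{i,t}\in\mathcal X$, receives feedback about $f_{i,t}$, and exchanges one message with each neighbor. With $f_t=\frac1n\sum_if_{i,t}$, its regret against $u_1,\dots,u_T\in\mathcal X$ is
$$\mathrm{Reg}_i:=\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(u_t)\big).$$
The *path length* of the comparator is $\sum_{t<T}d(u_t,u_{t+1})$. Our upper bounds hold for each $i$, and hence for the average over agents used in [1].

### C. Assumptions

**Assumption II.1.** The graph is undirected and connected, with diameter $\Delta$. A rooted breadth-first spanning tree is fixed, and $T\ge B:=2\Delta+1$.

For any symmetric doubly stochastic matrix on the graph with spectral gap $\gamma$, the Chebyshev polynomial argument of [27] gives $B=O(\gamma^{-1/2}\log(2n))$.

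**Assumption II.2.** The sectional curvature lies in $[K_{\min},K_{\max}]$, where $K_{\min}\le0\le K_{\max}$. The set $\mathcal X$ is compact and g-convex, and $D<\frac12\min\{r_{\rm inj},\pi/\sqrt{K_{\max}}\}$.

**Assumption II.3.** Each $f_{i,t}$ is differentiable near $\mathcal X$. On $\mathcal X$ it is $\mu$-strongly g-convex and its gradient has norm at most $L$.

*Scaling.* We multiply distances by $\mu/L$ and losses by $\mu/L^2$, so that **$L=\mu=1$ from now on**. Then $D\le2$, and the curvature is at least $-\kappa^2$, where $\kappa=(L/\mu)\sqrt{|K_{\min}|}$ in the original units. To restore units, replace $D,P$ by $\mu D/L,\mu P/L$ and multiply the regret by $L^2/\mu$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. The algorithms know $T$, the geometry and the constants above.

## III. Dynamic Regret: Gradient and Full Information Feedback

The algorithm has two parts. A controller selects the step size, and a network routine carries out each step.

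*(a) The controller.* Its parameters are $\beta\ge0$ and a *cap* $\bar\lambda$, which is a power of $4$. The *levels* $1,4,\dots,\bar\lambda$ are inverse step sizes. Set
$$\nu(\lambda):=13/\sqrt\lambda+\beta/\lambda,\qquad\rho(\lambda):=31\,\nu(\lambda).$$
Let $\lambda_0$ be the largest level with $\rho(\lambda_0)>D$. It exists because $\rho(1)>2$.

At step $k$, the controller announces a point $x_k$ and a level $\lambda_k$. It receives a point $x_k^+\in\mathcal X$ with
$$d(x_k,x_k^+)\le\nu(\lambda_k).\tag{1}$$
Steps are grouped into epochs of constant level $\lambda$. The first point $a$ of an epoch is its *anchor*. The first epoch starts anywhere in $\mathcal X$ at level $\lambda_0$. After step $k$:

1. If $d(x_k^+,a)\ge\rho(\lambda)$, the epoch ends and is called *fast*. The next one starts at $x_k^+$ with level $\lambda/4$.
2. Otherwise, if the epoch has lasted $32\lambda$ steps, it ends and is called *slow*. The next one starts at an equal-weight mean of the points announced in the epoch, with level $\min\{4\lambda,\bar\lambda\}$.
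3. Otherwise $x_{k+1}=x_k^+$.

No epoch at level $\lambda_0$ is fast, so the level never falls below $\lambda_0$. Define
$$A_k(u):=\frac{\lambda_k}2\big(d^2(x_k,u)-d^2(x_k^+,u)\big)+\nu(\lambda_k)^2-\frac18d^2(x_k,u).$$
The following inequality is the core of the paper. It involves no loss functions.

**Lemma III.1 (Tracking).** Let $N\ge1$ and $0\le P\le2N$. Let $\bar\lambda$ be the least power of $4$ that is at least
$$\max\big\{1,\ \beta^2,\ \min\{N,(N/P)^{2/3}\}\big\}.\tag{2}$$
Under Assumption II.2 with $D\le2$, every run of at most $N$ steps satisfying (1) and every sequence $(u_k)$ in $\mathcal X$ of path length at most $P$ satisfy
$$\sum_kA_k(u_k)\lesssim\log(2N)+N^{1/3}P^{2/3}+\beta D+\beta P\log(2+\beta).$$

To see why, take $\beta=0$. The usual potential $\lambda d^2(x,u)$ charges about $\lambda D$ per unit of comparator movement. Within an epoch the iterates stay within $O(\lambda^{-1/2})$ of each other, which lowers the charge to $O(\sqrt\lambda)$. When they leave that ball, every comparator is far from at least one end of their trajectory. The resulting gain pays for a temporary increase of the step size.

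*(b) The network routine.* Divide time into blocks of $B$ rounds. The root runs two independent controllers, one for the odd blocks and one for the even blocks. In a block with announced pair $(x_k,\lambda_k)$, each agent starts at $x_k$ and updates
$$x_{i,t+1}=S\Big(x_{i,t},-\frac{\operatorname{grad}f_{i,t}(x_{i,t})}{\lambda_kB}\Big).\tag{I}$$
During the next block, the $n$ final points are merged up the tree into an equal-weight mean $x_k^+$. The controller's next announcement is then sent down. This takes at most $2\Delta$ exchanges, each carrying one point and one scalar. Spanning trees [24], interleaving [25] and local steps [29] are standard devices.

An agent that observes its whole loss can replace (I) by
$$x_{i,t+1}=\arg\min_{y\in\mathcal X}\Big\{\frac{f_{i,t}(y)}{\lambda_kB}+\frac12d^2(y,x_{i,t})\Big\}.\tag{II}$$
Let $F_k$ be the average of $f_t$ over the block.

**Lemma III.2 (One block).** Let Assumptions II.1–II.3 hold. Use (I) with $\beta=\kappa/B$, or (II) with $\beta=0$. Then $x_k^+$ and all local iterates lie within $2/\lambda_k$ of $x_k$, so (1) holds. Moreover,
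$$F_k(x_k)+2/\lambda_k-F_k(u)\le A_k(u)\qquad\text{for all }u\in\mathcal X.$$

**Theorem III.3 (Gradient feedback).** Let Assumptions II.1–II.3 hold, and let $P\ge0$ be given. Run (I) with $\beta=\kappa/B$ and the cap (2) for $N=\lfloor T/B\rfloor$. For every agent and every comparator of path length at most $P$,
$$\mathrm{Reg}_i\lesssim\Psi_B(P)+\kappa D+\kappa P\log(2+\kappa/B).$$

*Remark.* At $P=0$ the bound is $O(\gamma^{-1/2}\log(2n)\log(2T)+\kappa D)$. This gives the improved spectral-gap dependence asked for in [1], from gradients alone and for either sign of curvature. The coefficient of $\log T$ does not involve curvature.

**Theorem III.4 (Whole-loss feedback).** Let Assumptions II.1–II.3 hold, and let agent $i$ observe $f_{i,t}$ after round $t$. There is a deterministic algorithm, with messages of $O(\log(2T))$ points and scalars, such that
$$\mathrm{Reg}_i\lesssim\Psi_B(P)$$
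for every agent and every comparator, where $P$ is that comparator's path length.

**Theorem III.5 (One gradient, unknown path length).** Let Assumptions II.1–II.3 hold. There is a deterministic algorithm that uses only $\operatorname{grad}f_{i,t}(x_{i,t})$ and satisfies
$$\mathrm{Reg}_i\lesssim B^{2/3}T^{1/3}P^{2/3}+C_{\mathcal X}B(1+P)\log(2T/B)$$
for every agent and every comparator, where $P$ is that comparator's path length. The constant $C_{\mathcal X}$ depends only on the scaled manifold and domain.

*Remark.* For fixed geometry, the last bound is $O(\Psi_B(P))$ whenever $P\le(T/B)/\log^3(2T/B)$.

## IV. Dynamic Regret: Two-Point Bandit Feedback

Now each agent observes its loss at two points of $\mathcal X$ and is charged the average of $f_t$ at those points. We use blocks of length $B':=B+\lceil m/n\rceil$.

Given $(x_k,\lambda_k)$, the root selects a nearby point $\hat x$ whose $\delta$-ball lies in $\mathcal X$. In each round, each agent draws an independent uniform unit vector $\xi\in T_{\hat x}\mathcal M$ and computes the estimator used in [1],
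$$\hat g=\frac m{2\delta}\big(f_{i,t}(\operatorname{Exp}_{\hat x}(\delta\xi))-f_{i,t}(\operatorname{Exp}_{\hat x}(-\delta\xi))\big)\xi.$$
The tree computes the average $\bar G$ of the $nB'$ estimates. The root sets
$$G=\bar G\,\mathbf 1\{\|\bar G\|\le\sqrt{\lambda_k}\},\qquad x_k^+=S(\hat x,-G/\lambda_k).\tag{III}$$

**Theorem IV.1.** Let Assumptions II.1–II.3 hold, let $\mathcal X$ have nonempty interior, and let $T\ge B'$. Fix in advance the losses and a comparator of path length at most a given $P$. Run (III) with $\beta=6\kappa$, the cap (2) for $N=\lfloor T/B'\rfloor$, and $\hat x,\delta$ as in Section VII-F. Then every agent satisfies
$$\mathbb E\,\mathrm{Reg}_i\lesssim\Psi_{B'}(P)+B'\kappa\big(D+P\log(2+\kappa)\big).$$

At $P=0$, the coefficient of $\log T$ is $O(1+\Delta+m/n)$. In [1] it is of order $m^2+m/\gamma$, with curvature-dependent factors.

## V. Lower Bounds

Both bounds allow randomized algorithms, unlimited message sizes and knowledge of $P$. The hard instances satisfy Assumption II.3 and are fixed before play begins.

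**Theorem V.1 (Every graph).** Let Assumptions II.1 and II.2 hold, with $1/4\le D\le1/2$ and $K_{\max}D^2\le1$. For every $P\ge0$ and every algorithm, even with whole-loss feedback, there are losses, a comparator of path length at most $P$ and an agent $i$ with
$$\mathbb E\,\mathrm{Reg}_i\gtrsim\min\{T,\Psi_B(P)\}.$$

The losses in the proof are averages of squared distances, so the bound already applies to online Fréchet means.

Call feedback *local* if it is determined by the germ of $f_{i,t}$ at $x_{i,t}$. This includes the value and all derivatives.

**Theorem V.2 (Negative curvature).** Let $\kappa$ exceed a sufficiently large absolute constant, and let $\mathcal X$ be a disc of diameter $1/4$ in the hyperbolic plane of curvature $-\kappa^2$. For every graph, every $P\ge0$, every algorithm with local feedback and every agent $i$, there are smooth losses and a comparator of path length at most $P$ with
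$$\mathbb E\,\mathrm{Reg}_i\gtrsim\min\Big\{T,\frac{\kappa(1+P)}{\log(n\kappa)}\Big\}.$$

*Remark.* Both theorems apply to this disc. With gradient feedback and known $P$, the minimax regret of the worst agent is therefore of order
$$\min\big\{T,\ B\log(2T/B)+B^{2/3}T^{1/3}P^{2/3}+\kappa(1+P)\big\},$$
up to logarithms of $\kappa$ and $n$ in the last term only. Ignore those logarithms, and let $\kappa\gg B$ and $T$ be large. The regret then grows like $P^{2/3}$ until $P\approx B^2T/\kappa^3$, and *linearly* from there until $P\approx T/\kappa$. By Theorem III.4, whole-loss feedback removes the linear regime.

## VI. Conclusion, Limitations, and Future Work

Strong g-convexity gives the dynamic rate $T^{1/3}P^{2/3}$ on manifolds. The network multiplies this rate by $B^{2/3}$. With gradient feedback and known $P$, negative curvature adds about $\kappa$ per unit of comparator movement.

Several questions remain. Our bounds on the curvature term differ by logarithmic factors. We do not know whether the additive term in Theorem III.5 or the bandit bound is optimal. Theorem V.1 concerns the worst agent and domains with $D\asymp L/\mu$, so it does not settle averaged regret or much smaller domains. Finally, our algorithms use a fixed spanning tree, and a version for changing graphs would be useful.

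## VII. Appendix

### A. Geometric Estimates

**Lemma VII.1.** Under Assumption II.2, let $x,y,u\in\mathcal X$ and $v\in T_x\mathcal M$.

(a) The functions $d(\cdot,u)$ and $d^2(\cdot,u)$ are g-convex on $\mathcal X$.

(b) The function $d^2(x,\cdot)-d^2(y,\cdot)$ is $\pi d(x,y)$-Lipschitz on $\mathcal X$.

(c) We have $d(x,S(x,v))\le2\|v\|$ and
$$d^2(S(x,v),u)\le d^2(x,u)-2\langle v,\operatorname{Log}_xu\rangle+(4+\kappa d(x,u))\|v\|^2.$$

*Proof.* At distance $r\le2D$ from $u$, put $\theta=r\sqrt{K_{\max}}$. The Hessian and Rauch comparison theorems [26] give
$$\operatorname{Hess}\tfrac12d^2(\cdot,u)\succeq\theta\cot\theta,\qquad\|\mathrm d\operatorname{Log}_u\|\le\theta/\sin\theta,$$
where both right sides equal $1$ at $\theta=0$. They also give $\operatorname{Hess}d(\cdot,u)\succeq0$ when $r>0$ and $\theta\le\pi/2$. On $\mathcal X$ we have $\theta<\pi/2$, which proves (a).

The gradient at $u$ of the function in (b) is $2(\operatorname{Log}_uy-\operatorname{Log}_ux)$. Integrating $\|\mathrm d\operatorname{Log}_u\|\le\pi/2$ along the geodesic from $x$ to $y$ proves (b).

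If $\|v\|>D/2$, then (c) follows from $2\|v\|D\le4\|v\|^2$. Otherwise let $z=\operatorname{Exp}_xv$, $y=S(x,v)$ and $r=d(x,u)$. Then $d(y,z)\le\|v\|$, so $d(x,y)\le2\|v\|$. By [19, Lemma 5],
$$d^2(z,u)\le r^2-2\langle v,\operatorname{Log}_xu\rangle+\kappa r\coth(\kappa r)\|v\|^2,$$
and $\kappa r\coth(\kappa r)\le1+\kappa r$.

Optimality of $y$ gives $\langle\operatorname{Log}_yz,\operatorname{Log}_yu\rangle\le0$. The geodesic from $y$ to $z$ stays within $3D/2$ of $u$, where $\theta\cot\theta\ge-3\pi/4>-3$. Taylor's formula yields $d^2(z,u)\ge d^2(y,u)-3\|v\|^2$, and (c) follows. ∎

### B. Proof of Lemma III.1

*Step 1: The potential.* Put $w(\lambda)=\lambda\nu(\lambda)^2$, so that $w(\lambda/4)\le4w(\lambda)$. Define
$$\Lambda(1/4)=0,\qquad\Lambda(\lambda)=\Lambda(\lambda/4)+2\lambda\rho(\lambda),\qquad\bar\Lambda=\Lambda(\bar\lambda).$$
We use the Huber function
$$H_\lambda(r):=\min_{s\in\mathbb R}\{\lambda s^2+\Lambda(\lambda)|r-s|\},\qquad r\ge0.$$
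It is convex, nondecreasing and $\bar\Lambda$-Lipschitz, with $0\le H_\lambda(r)\le\lambda r^2$. The minimum is attained at $s=\min\{r,\Lambda(\lambda)/(2\lambda)\}$.

*Step 2: Any epoch.* Consider an epoch, possibly unfinished, with steps $I$, anchor $a$ and level $\lambda$. Let $z$ be its last received point, $u$ its last comparator, and $p$ the path length inside $I$. Write $r=d(a,u)$, $r'=d(z,u)$ and $\rho=\rho(\lambda)$. We have $d(x_k,a)<\rho$ on $I$, and $d(z,a)\le2\rho$ by (1).

Let $q_k=d^2(x_k,\cdot)-d^2(a,\cdot)$, which vanishes at the first step. Summation by parts gives
$$\sum_{k\in I}\big(d^2(x_k,u_k)-d^2(x_k^+,u_k)\big)=r^2-r'^2+\sum_{k\in I,\,k>\min I}\big(q_k(u_k)-q_k(u_{k-1})\big).$$
By Lemma VII.1(b), the last sum is at most $\pi\rho p$. Since $\pi\lambda\rho/2\le\bar\Lambda$,
$$\sum_{k\in I}A_k(u_k)\le\frac\lambda2(r^2-r'^2)+\bar\Lambda p+|I|\nu(\lambda)^2-\frac18\sum_{k\in I}d^2(x_k,u_k).\tag{3}$$

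Let $s$ attain the minimum in $H_\lambda(r)$, and put $e=r-s\ge0$ and $s'=r'-e$. Then
$$r^2-r'^2=s^2-s'^2+2e(r-r')\le s^2-s'^2+4\rho e.$$
Using $H_\lambda(r)=\lambda s^2+\Lambda(\lambda)e$ and the recursion for $\Lambda$, we obtain
$$\frac\lambda2(r^2-r'^2)\le H_\lambda(r)-\frac\lambda2(s^2+s'^2)-\Lambda(\lambda/4)e\le H_\lambda(r).\tag{4}$$

*Step 3: A fast epoch.* By definition, $H_{\lambda/4}(r')\le\lambda s'^2/4+\Lambda(\lambda/4)e$. So (4) gives
$$\frac\lambda2(r^2-r'^2)\le H_\lambda(r)-H_{\lambda/4}(r')-\lambda\Big(\frac{s^2}2+\frac{s'^2}4\Big).$$
If $e=0$, then $s+s'=r+r'\ge d(a,z)\ge\rho$. If $e>0$, then $s=\Lambda(\lambda)/(2\lambda)\ge\rho$. In both cases $s^2/2+s'^2/4\ge\rho^2/6$.

Now $\lambda\rho^2/6\ge160w(\lambda)$ and $|I|\nu(\lambda)^2\le32w(\lambda)$. Hence (3) yields
$$\sum_{k\in I}A_k(u_k)\le H_\lambda(d(a,u))-H_{\lambda/4}(d(z,u))+\bar\Lambda p-32w(\lambda/4).\tag{5}$$

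*Step 4: A slow epoch.* Let $a'$ and $\lambda'\le4\lambda$ be the next anchor and level. Since $|I|=32\lambda$,
$$\frac18\sum_{k\in I}d^2(x_k,u_k)\ge\frac1{|I|}\sum_{k\in I}H_{\lambda'}(d(x_k,u_k))\ge H_{\lambda'}(d(a',u))-\bar\Lambda p.$$
The second inequality uses the Lipschitz bound and Jensen's inequality for $H_{\lambda'}(d(\cdot,u))$, which is g-convex by Lemma VII.1(a). With (3) and (4), we get
$$\sum_{k\in I}A_k(u_k)\le H_\lambda(d(a,u))-H_{\lambda'}(d(a',u))+2\bar\Lambda p+32w(\lambda).\tag{6}$$

*Step 5: Summation.* Add (5) and (6) over the completed epochs, and use (3) and (4) for an unfinished one. The Huber terms telescope, except that the reference comparator changes between epochs. These changes cost at most $\bar\Lambda P$ in total.

Match each fast epoch at level $\lambda$ with the latest earlier slow epoch that raised the level from $\lambda/4$ to $\lambda$. The matching is injective, and the last terms of (5) and (6) cancel in each pair.

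The unmatched epochs at the cap contribute at most $N\nu(\bar\lambda)^2$. Those below the cap have distinct levels, which form a set $\mathcal L$. A slow epoch takes $32\lambda\le N$ steps, so $|\mathcal L|\lesssim\log(2N)$. Thus
$$\sum_kA_k(u_k)\le\lambda_0D^2+32\sum_{\lambda\in\mathcal L}w(\lambda)+N\nu(\bar\lambda)^2+3\bar\Lambda P.\tag{7}$$

*Step 6: The four terms.* Since $D<\rho(\lambda_0)$, either $D\lesssim\lambda_0^{-1/2}$ or $D\lesssim\beta/\lambda_0$. Hence $\lambda_0D^2\lesssim1+\beta D$.

If $\mathcal L$ is nonempty, then $\lambda_0<\bar\lambda$. In that case $\rho(4\lambda_0)\le D$, so $\beta/\lambda_0\le D$. As $w(\lambda)\lesssim1+\beta^2/\lambda$, the second term is $\lesssim\log(2N)+\beta D$.

Since $\bar\lambda\ge\beta^2$, the third term is $\lesssim N/\bar\lambda\le1+N^{1/3}P^{2/3}$.

Finally, $\log\sqrt{\bar\lambda}\le\log(2+\beta)+\sqrt{\bar\lambda}/(2+\beta)$ gives
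$$\bar\Lambda\lesssim\sqrt{\bar\lambda}+\beta(1+\log\bar\lambda)\lesssim\sqrt{\bar\lambda}+\beta\log(2+\beta).$$
By (2) and $P\le2N$, we have $\sqrt{\bar\lambda}\,P\lesssim\beta P+N^{1/3}P^{2/3}$. Substituting these bounds in (7) proves the lemma. ∎

### C. Proof of Lemma III.2

Write $\lambda=\lambda_k$. Each local step has length at most $2/(\lambda B)$. For (I) this is Lemma VII.1(c). For (II) it follows by comparing the minimum with the value at $x_{i,t}$. So all local iterates lie within $2/\lambda$ of $x_k$, and so does $x_k^+$ by Jensen's inequality.

Put $r=d(x_k,u)$ and $r_{i,t}=d(x_{i,t},u)$. For (I), strong g-convexity and Lemma VII.1(c) give
$$f_{i,t}(x_{i,t})-f_{i,t}(u)\le\frac{\lambda B}2(r_{i,t}^2-r_{i,t+1}^2)+\frac2{\lambda B}+\frac{\beta r_{i,t}}{2\lambda}-\frac{r_{i,t}^2}2.$$
We also have
$$\frac{\beta r_{i,t}}{2\lambda}\le\frac{r_{i,t}^2}4+\frac{\beta^2}{4\lambda^2},\qquad\frac{r_{i,t}^2}4\ge\frac{r^2}8-\frac1{\lambda^2},\qquad f_{i,t}(x_k)\le f_{i,t}(x_{i,t})+\frac2\lambda.$$
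Average over agents and rounds, and apply Jensen's inequality to the final points. This gives
$$F_k(x_k)-F_k(u)\le\frac\lambda2\big(r^2-d^2(x_k^+,u)\big)+\frac5\lambda+\frac{\beta^2}{4\lambda^2}-\frac{r^2}8.$$
The claim follows because $7/\lambda+\beta^2/(4\lambda^2)\le\nu(\lambda)^2$.

For (II), write $x=x_{i,t}$ and $y=x_{i,t+1}$. Optimality of $y$ and g-convexity of $d^2(\cdot,u)$ give
$$\langle\operatorname{grad}f_{i,t}(y),\operatorname{Log}_yu\rangle\ge\lambda B\langle\operatorname{Log}_yx,\operatorname{Log}_yu\rangle\ge\frac{\lambda B}2(r_{i,t+1}^2-r_{i,t}^2).$$
Therefore $f_{i,t}(y)-f_{i,t}(u)\le\frac{\lambda B}2(r_{i,t}^2-r_{i,t+1}^2)-\frac12r_{i,t+1}^2$. The same averaging applies with $\beta=0$. ∎

### D. Proofs of Theorems III.3 and III.4

*Reduction to blocks.* The regret never exceeds $2T$, so we may assume $P\le T/B\le2N$. An incomplete final block costs at most $2B$. In each complete block, replace the comparators by the first one, denoted $u^{(k)}$. This changes the regret by at most
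$$BP\le B^{2/3}T^{1/3}P^{2/3}.$$
Each controller then faces at most $N$ steps and a comparator of path length at most $P$. We use this reduction for all four upper bounds.

*Theorem III.3.* In block $k$, any agent's average global loss is at most $F_k(x_k)+2/\lambda_k$. By Lemma III.2, each controller contributes at most $B\sum_kA_k(u^{(k)})$. Apply Lemma III.1 with $B\beta=\kappa$. ∎

*Theorem III.4.* Replace each controller by $J+1$ controllers with $\beta=0$ and caps $4^0,\dots,4^J$, where $J=\lceil\log_4N\rceil$. The agents simulate (II) for each of them. The tree also collects the values $F_k(x_k^j)$ at their announced points. Throughout block $k$, all agents play a mean $\bar x_k$ of the $x_k^j$ with weights
$$p_k^j\propto\exp\Big(-\sum_{l<k}F_l(x_l^j)\Big).$$

Along a unit-speed geodesic, $F_k''\ge1\ge(F_k')^2$ in the sense of distributions. So $e^{-F_k}$ is g-concave, and Jensen's inequality gives $F_k(\bar x_k)\le-\log\sum_jp_k^je^{-F_k(x_k^j)}$. The right side telescopes, and
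$$\sum_kF_k(\bar x_k)\le\min_j\sum_kF_k(x_k^j)+\log(J+1).$$
One of the caps is the choice (2) for the comparator's path length. Lemmas III.1 and III.2 finish the proof. ∎

### E. Proof of Theorem III.5

We again use two interleaved copies. Now all agents play the same point $x_k$ throughout a block, and the tree computes $g_k=\operatorname{grad}F_k(x_k)$. Write $u_k$ for the block comparators. By the reduction above, it suffices to prove
$$\sum_k\big(F_k(x_k)-F_k(u_k)\big)\lesssim N^{1/3}P^{2/3}+C_{\mathcal X}(1+P)\log(2N).\tag{8}$$

*Step 1: A lower model.* Let
$$\ell_k(y)=\langle g_k,\operatorname{Log}_{x_k}y\rangle+\tfrac12d^2(x_k,y).$$
Then $\ell_k(x_k)=0$ and $F_k(x_k)-F_k(u)\le-\ell_k(u)$.

There is $R\in(0,1]$, depending only on the geometry, such that the following holds whenever $z\in\mathcal X$ and $d(z,x_k)\le2R$. First, $\|\operatorname{grad}\ell_k(z)\|\le2$. Second, $\ell_k$ is $\frac12$-strongly convex along every minimizing geodesic in $\mathcal X$ that starts at $z$.

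To see this, consider $\partial_s^2\ell_k(\operatorname{Exp}_z(sv))$ as a function of $(x_k,g_k,z,v,s)$. It is continuous on the compact set where $x_k,z,\operatorname{Exp}_z(sv)\in\mathcal X$, $\|g_k\|\le1$, $\|v\|=1$ and $0\le s\le D$. It equals $1$ when $z=x_k$. Also $\operatorname{grad}\ell_k(x_k)=g_k$. Compactness gives $R$.

*Step 2: The algorithm.* The root maintains a *guide*
$$z_{k+1}=S(z_k,-\operatorname{grad}\ell_k(z_k)/\lambda_*),$$
with $z_1\in\mathcal X$ arbitrary and $\lambda_*$ chosen below. It also creates one *expert* for each start time $s\le N$ and each cap up to $4\max\{N,16\kappa^2\}$.

From time $s$, this expert runs the one-agent algorithm of Theorem III.3 with its cap. It uses the losses $\ell_k$, the constants $(L,\mu)=(2,\frac12)$, and the g-convex domain
$$\mathcal X_s=\{y\in\mathcal X:d(y,z_s)\le R/2\}.$$
It stops once $d(z_k,z_s)>R/2$. Before it starts and after it stops, it proposes $z_k$. The guide also counts as an expert, and $E$ denotes their total number.

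The point $x_k$ is a mean of the proposals $y_k^e$ under fixed-share weights [20]. Experts indexed by their start time go back to [21]. The weights start uniform. After each step they are multiplied by $\exp(-\ell_k(y_k^e)/8)$, normalized, and mixed with the uniform distribution in proportion $1/(N+1)$.

All proposals and all active domains lie within $R$ of $z_k$, and so does $x_k$. Step 1 therefore applies on the part of $\mathcal X$ in this ball. In particular, the experts' losses are admissible and $e^{-\ell_k/8}$ is g-concave there.

Consider an expert sequence $(e_k)$ that is constant on each of $M$ intervals. Fixed share gives it prior probability at least $\mathrm e^{-1}(E(N+1))^{-M}$. The telescoping argument of Section VII-D then gives
$$0=\sum_k\ell_k(x_k)\le\sum_k\ell_k(y_k^{e_k})+M\Gamma,\qquad\Gamma:=8+8\log(E(N+1)).$$
So the left side of (8) is at most
$$\sum_k\big(\ell_k(y_k^{e_k})-\ell_k(u_k)\big)+M\Gamma.\tag{9}$$
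We set
$$\lambda_*=\max\{2^{11}(8+2\kappa D)R^{-2},\ 2^{17}(16+2\Gamma)R^{-3}\}\le C_{\mathcal X}\log(2N).$$

*Step 3: The guide is far from the comparator.* Let $r_k=d(z_k,u_k)$. An *excursion* is a maximal interval on which $r_k>R/16$, provided that it contains a step with $r_k>R/8$. On excursions, take $e_k$ to be the guide.

The guide moves at most $4/\lambda_*$ per step. On an excursion, Step 1 and Lemma VII.1(c) give
$$\ell_k(z_k)-\ell_k(u_k)\le\frac{\lambda_*}2\big(r_k^2-d^2(z_{k+1},u_k)\big)+\frac{8+2\kappa D}{\lambda_*}-\frac{r_k^2}4,$$
and the last two terms sum to at most $-2^{-11}R^2$.

For an excursion $I=[a,b]$, put $p_I=\sum_{k\in I,\,k>1}d(u_{k-1},u_k)$. Its contribution to the sum in (9) is at most
$$\frac{\lambda_*}2\big(r_a^2-d^2(z_{b+1},u_b)\big)+\lambda_*Dp_I-2^{-11}R^2|I|.$$
If $a=1$, this is at most $2\lambda_*(1+p_I)$. If $a>1$, then $r_{a-1}\le R/16$, so
$$r_a\le\frac R{16}+\frac4{\lambda_*}+p_I,\qquad d(z_{b+1},u_b)\ge\frac R{16}-\frac4{\lambda_*},\qquad\frac{4|I|}{\lambda_*}+p_I\ge\frac R{16}.$$
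Using $D\le2$, the contribution is then at most
$$16+5\lambda_*p_I-2^{-17}\lambda_*R^3\le5\lambda_*p_I-2\Gamma.$$
Thus each such excursion pays for two intervals in (9).

*Step 4: The remaining steps.* Here $r_k\le R/8$. Split these steps greedily into intervals $I$ of internal path length $P_I\le R/8$. If there are $Q$ excursions, there are at most $Q+1+8P/R$ such intervals.

On an interval starting at $s$, we have $d(u_k,z_s)\le R/4$ and $d(z_k,z_s)\le3R/8$. So the experts started at $s$ remain active, and $u_k\in\mathcal X_s$. Select the one whose cap is tuned to $|I|$ and $P_I$. Since $P_I\le1$, Theorem III.3 bounds its contribution by
$$C|I|^{1/3}P_I^{2/3}+\Gamma',\qquad\Gamma':=C\big(\log(2N)+\kappa\log(2+\kappa)\big),$$
where $C$ is absolute.

Inequality (9) remains true for any larger $\Gamma$. We therefore use $\Gamma+\Gamma'$ in place of $\Gamma$ in the definition of $\lambda_*$, which preserves $\lambda_*\le C_{\mathcal X}\log(2N)$. Each excursion with $a>1$ then gains $2(\Gamma+\Gamma')$. The fixed costs of all intervals total at most $(2Q+1+8P/R)(\Gamma+\Gamma')$, so at most $(3+8P/R)(\Gamma+\Gamma')$ remains.

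Finally, $\sum p_I\le P$, and Hölder's inequality gives $\sum|I|^{1/3}P_I^{2/3}\le N^{1/3}P^{2/3}$. This proves (8). ∎

### F. Proof of Theorem IV.1

*Step 1: Choice of $\hat x$ and $\delta$.* Put $\varepsilon=1/(\bar\lambda T)$. The interior of $\mathcal X$ is dense in $\mathcal X$, because contracting an interior ball along geodesics toward any point of $\mathcal X$ gives an open subset of $\mathcal X$. By compactness, for all small $\delta\le\varepsilon$, each point of $\mathcal X$ is within $\varepsilon$ of the center $\hat x$ of a closed $\delta$-ball in $\mathcal X$.

For a local loss $f$, put $h=f\circ\operatorname{Exp}_{\hat x}$. Decrease $\delta$ so that $h$ is $2$-Lipschitz on $\{\|v\|\le\delta\}$ and
$$f(u)\ge f(\hat x)+\langle\nabla h(v),\operatorname{Log}_{\hat x}u\rangle+\tfrac12d^2(\hat x,u)-\varepsilon\tag{10}$$
for all such $v$ and all $u\in\mathcal X$. The choice does not depend on $f$. Indeed, apply strong g-convexity at $y=\operatorname{Exp}_{\hat x}v$, and note that $\operatorname{Log}_yu-\mathrm d\operatorname{Exp}_{\hat x}(v)[\operatorname{Log}_{\hat x}u]$ tends to zero uniformly as $v\to0$. Inequality (10) is a form of the strong sub-g-convexity of [1].

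*Step 2: Moments.* Condition on the past. By Stokes' formula [28], $\mathbb E\hat g$ is the average of $\nabla h$ over the $\delta$-ball.

The function $\xi\mapsto(h(\delta\xi)-h(-\delta\xi))/2$ is odd and $2\delta$-Lipschitz. For $m\ge2$, the Poincaré inequality on the sphere bounds its second moment by $4\delta^2/(m-1)$. Hence $\mathbb E\|\hat g\|^2\le8m$, which is the order found in [22]. This also holds for $m=1$. By independence,
$$\mathbb E\|\bar G\|^2\le4+\frac{8m}{nB'}\le12,\qquad\|\mathbb E(G-\bar G)\|\le\frac{12}{\sqrt{\lambda_k}}.$$

*Step 3: One block.* Condition (1) holds because $d(x_k,x_k^+)\le\varepsilon+2/\sqrt{\lambda_k}$. Write $\lambda=\lambda_k$ and $\hat r=d(\hat x,u)$. Averaging (10) and applying Lemma VII.1(c) gives
$$F_k(\hat x)-F_k(u)\le\frac\lambda2\mathbb E\big(\hat r^2-d^2(x_k^+,u)\big)+\frac{24}\lambda+\Big(\frac{12}{\sqrt\lambda}+\frac{6\kappa}\lambda\Big)\hat r-\frac{\hat r^2}2+\varepsilon.$$
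By $c\hat r\le c^2+\hat r^2/4$, the three middle terms sum to at most $\nu(\lambda)^2-\hat r^2/8$.

The queries lie within $\varepsilon$ of $\hat x$, and $|\hat r^2-d^2(x_k,u)|\le4\varepsilon$. So an agent's expected average regret in the block is at most $\mathbb EA_k(u)+5\bar\lambda\varepsilon$. Over $T$ rounds, the last term contributes at most $5$. Lemma III.1 holds for every realization, so the reduction of Section VII-D, with block length $B'$, completes the proof. ∎

### G. Proof of Theorem V.1

We construct random instances. Averaging then gives a fixed one.

*Step 1: Reduction to estimation.* Choose $z_0,z_1\in\mathcal X$ at distance $D$. Each $d^2(\cdot,z_j)$ has gradient norm at most $2D\le1$ and Hessian at least $2\cot1>1$, so it is admissible. With $\theta(x)=d(x,z_0)/D$, the triangle inequality gives $d^2(x,z_j)\ge D^2(\theta(x)-j)^2$. Equality holds on the segment from $z_0$ to $z_1$.

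Take two vertices at distance $\Delta$. For one of them, say $i$, the set $V$ of agents at distance at least $\Delta/2$ from $i$ has proportion $q\ge1/2$. Divide time into stages of $b=\max\{1,\lceil\Delta/2\rceil\}\ge B/5$ rounds.

In each stage, draw a label $y\sim\mathrm{Bernoulli}(\phi)$. Agents in $V$ receive $d^2(\cdot,z_y)$ throughout the stage. The others receive $\frac12d^2(\cdot,z_0)+\frac12d^2(\cdot,z_1)$. The comparator is the point of the segment with $\theta=\theta^*:=q\phi+(1-q)/2$.

A label cannot influence agent $i$ before its stage ends. Hence the expected regret of $i$ in round $t$ is at least
$$D^2\,\mathbb E(\theta(x_{i,t})-\theta^*)^2=D^2q^2\,\mathbb E(\hat\phi-\phi)^2,$$
where $\hat\phi=(\theta(x_{i,t})-(1-q)/2)/q$ depends only on earlier labels and the algorithm's randomness.

*Step 2: The logarithmic term.* Draw one $\phi$ uniformly from $[0,1]$. After $k$ labels, the Bayes risk is $1/(6(k+2))$. Summing gives regret $\gtrsim B\log(2T/B)$, with path length zero.

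*Step 3: The path term.* For $P>0$, let $h=\lceil(T/(bP))^{2/3}\rceil$ and $\epsilon=1/(4\sqrt h)$. Redraw $\phi$ uniformly from $\{\frac12\pm\epsilon\}$ every $h$ stages. The path length is at most $2\epsilon T/(bh)\le P$.

The Kullback–Leibler divergence between the two laws of $h$ labels is at most $16\epsilon^2h=1$. By Pinsker's inequality, every test between them errs with probability at least $1/8$. So $\mathbb E(\hat\phi-\phi)^2\ge\epsilon^2/8$ in every round, and the regret is
$$\gtrsim T/h\gtrsim\min\{T,B^{2/3}T^{1/3}P^{2/3}\}.$$
The larger of the two bounds proves the theorem. ∎

### H. Proof of Theorem V.2

Rescale to curvature $-1$, and let $d_H=\kappa d$. The disc now has radius $r=\kappa/8$. Below, $c$ and $C$ are absolute constants.

*Step 1: Losses that reveal little.* Take a maximal $1$-separated subset of the plane. Normalizing radial bump functions gives a smooth partition of unity $(\chi_p)$ indexed by this set, with $\chi_p$ supported within distance $2$ of $p$. The overlap of these supports and the $C^2$ norms of the $\chi_p$ are bounded by $C$.

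Given a target $u\in\mathcal X$, let $(s,\theta)$ be its polar coordinates about $p$. Round both down to multiples of $\epsilon$, and call the resulting point $u_p$. Define
$$\Phi_u(x)=\frac12\sum_p\chi_p(x)\,d_H^2(x,u_p).$$

We claim that $d_H^2(\cdot,u_p)-d_H^2(\cdot,u)$ has $C^2$ norm at most $C(1+s)\epsilon$ on the $2$-ball about $p$. Use hyperboloid coordinates $(x_0,x_1,x_2)$ centered at $p$, and put
$$\omega=x_1\cos\theta+x_2\sin\theta,\qquad a=(x_0-\omega)+e^{-2s}(x_0+\omega)\ge e^{-2}.$$
From $\cosh d_H(x,u)=x_0\cosh s-\omega\sinh s$ we get
$$d_H(x,u)=s+\log\frac{a+\sqrt{a^2-4e^{-2s}}}2.$$
For $s\ge3$, the logarithm is a smooth function of $(x,e^{-s},\theta)$ on a fixed compact set. So the derivatives of $d_H^2$ of orders one to three in $(x,s,\theta)$ are at most $C(1+s)$. For $s\le3$, the same holds by smoothness and compactness. The claim follows.

Choose $\epsilon=c/r$ with $c$ small. On $\mathcal X$, the value, gradient and Hessian of $\Phi_u-\frac12d_H^2(\cdot,u)$ then have norm at most $1/2$. In the original metric, $f_u:=2\kappa^{-2}\Phi_u$ is thus $1$-strongly g-convex, with gradient norm at most $1/2+1/\kappa\le1$. Moreover,
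$$f_u(x)-f_u(u)\ge d^2(x,u)-2\kappa^{-2}.\tag{11}$$

*Step 2: Counting answers.* Draw $u$ uniformly from $\mathcal X$, give every agent the loss $f_u$, and let all feedback be shared at once. The germ of $f_u$ at a query is determined by at most $C$ of the points $u_p$.

Each relevant $u_p$ is determined by the position of $u$ relative to $O(r/\epsilon)$ circles about $p$ and geodesics through $p$. In the Poincaré disc these curves are Euclidean circles or lines, and $u$ almost surely lies on none of them. An arrangement of $M$ such curves has $O(M^2)$ cells. With $M=O(n\kappa^2)$, one round of $n$ queries therefore has at most $(n\kappa)^C$ possible joint answers.

Fix the algorithm's randomness, and put $h=1+\lfloor c\kappa/\log(n\kappa)\rfloor$ with $c$ small. In each of the first $h$ rounds, $x_{i,t}$ takes at most $(n\kappa)^{C(h-1)}\le e^{r/4}$ values. Comparing areas gives
$$\Pr\big(d_H(x_{i,t},u)<r/2\big)\le e^{r/4}\,\frac{\cosh(r/2)-1}{\cosh r-1}\le e^{-r/4}\le\frac12.$$
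By (11), the expected regret in each such round is at least $1/512-2\kappa^{-2}\ge1/1024$.

*Step 3: Moving the target.* Run $1+\lfloor4P\rfloor$ phases of $h$ rounds with independent targets, stopping at $T$ if necessary. The comparator is the current target. Each jump has length at most $1/4$, so the path length is at most $P$. Step 2 applies to each phase, conditionally on the earlier ones.

In any remaining rounds, keep the last target $u$ and use the loss $d^2(\cdot,u)$, which gives nonnegative regret. The expected regret is then $\gtrsim\min\{T,(1+P)h\}$. Averaging over the targets gives a fixed instance. ∎
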